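# Lopsided PMHSS iteration with arbitrarily varying parameters for complex symmetric linear systems with a dominant real part

Claude

*Autonomous unpublished manuscript*

**Abstract** The lopsided PMHSS (LPMHSS) iteration solves $(W+iT)x=b$, with $W$ real symmetric positive definite and $T$ real symmetric positive semidefinite. It uses a symmetric positive definite matrix $V$ and a parameter $\alpha>0$, and it converges for every fixed $\alpha$ exactly when $T\preceq W$. We ask whether dominance of the real part still guarantees convergence when $\alpha$ changes freely from step to step. We prove that if $T\preceq W/\sqrt3$, then the iteration converges for every fixed $V$ and every positive parameter sequence with divergent sum, and the $T$-seminorm of the error is never amplified by more than $3^{1/4}$. No commutativity, conditioning or parameter-ratio assumption is needed. The best constant in place of $1/\sqrt3$, which we do not determine, is shown to be strictly less than one. No positive constant exists for the PMHSS iteration, or for LPMHSS if it may also switch between two matrices $V$. The same argument proves stability of the implicit-explicit Euler scheme on arbitrary time grids for linear autonomous systems whose explicit part has form bound at most $\sqrt2-1$ relative to the Hermitian positive definite implicit part.

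**Keywords** Complex symmetric linear system · Lopsided PMHSS iteration · Nonstationary iteration · Nested projections · Implicit-explicit Euler scheme

**Mathematics Subject Classifications (2020)** 65F10 · 65L20 · 15A60

## 1 Introduction

This paper concerns the iterative solution of

$$Ax=b,\qquad A=W+iT\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1}$$

where $W$ and $T$ are real symmetric, $W\succ0$, $T\succeq0$ and $T\neq0$. For Hermitian matrices, $X\preceq Y$ ($X\prec Y$) means that $Y-X$ is positive semidefinite (definite). We write $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $\|x\|_T=(x^*Tx)^{1/2}$.

Starting from the Hermitian and skew-Hermitian splitting (HSS) method [4], Bai, Benzi and Chen [2, 3] developed the modified HSS method and its preconditioned form PMHSS, whose subsystems are real symmetric positive definite. We state PMHSS with a parameter that may depend on the step.

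**Algorithm 1** The nonstationary PMHSS iteration method

Given a real symmetric $V\succ0$, positive numbers $\alpha_0,\alpha_1,\ldots$ and $x^{(0)}\in\mathbb C^n$, solve for $k=0,1,\ldots$

$$\begin{cases}(\alpha_kV+W)x^{(k+\frac12)}=(\alpha_kV-iT)x^{(k)}+b,\\ (\alpha_kV+T)x^{(k+1)}=(\alpha_kV+iW)x^{(k+\frac12)}-ib.\end{cases} \tag{2}$$

Following the lopsided HSS method [9], Li, Yang and Wu [10] removed the shift from the first half-step. Their LPMHSS method is intended for systems with a dominant real part; see [11, 15] for later lopsided variants.

**Algorithm 2** The nonstationary LPMHSS iteration method

With the same data, solve for $k=0,1,\ldots$

$$\begin{cases}Wx^{(k+\frac12)}=-iTx^{(k)}+b,\\ (\alpha_kV+T)x^{(k+1)}=(\alpha_kV+iW)x^{(k+\frac12)}-ib.\end{cases} \tag{3}$$

Let $\lambda_{\min}$ be the smallest eigenvalue of $V^{-1}W$ and $\mu_{\max}$ the largest eigenvalue of $V^{-1}T$. For $\alpha_k\equiv\alpha$, the convergence factor of (3) is bounded in [10] by

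$$\sigma(\alpha)=\frac{\sqrt{\alpha^2+\lambda_{\min}^2}}{\lambda_{\min}}\cdot\frac{\mu_{\max}}{\alpha+\mu_{\max}}, \tag{4}$$

which gives unconditional convergence when $\mu_{\max}\le\lambda_{\min}$. In fact, the stationary method converges for all $\alpha>0$ if and only if $T\preceq W$, whatever $V$ is (Remark 1). If every single parameter is safe, it is natural to ask whether they can be mixed:

*Is there an absolute constant $\nu>0$ such that $T\preceq\nu W$ makes Algorithm 2 converge for every $V$ and every sequence with $\sum_k\alpha_k=\infty$? Can it be the stationary value $\nu=1$?*

The question arises whenever the parameter is cycled, or adapted during the iteration. Let $\nu_\star$ be the supremum of the admissible constants, where all orders $n$ are allowed. We prove that

$$1/\sqrt3\le\nu_\star<1. \tag{5}$$

So the first answer is yes and the second is no. The exact value of $\nu_\star$ is left open. We also prove that the corresponding constant is zero for Algorithm 1, and that it is zero for Algorithm 2 if two matrices $V$ may be used.

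To our knowledge, the available arguments for varying parameters all need more than $T\preceq\nu W$. The estimates behind (4) hold step by step in a fixed seminorm, so they extend to varying parameters. However, they involve $\mu_{\max}/\lambda_{\min}$, which can be arbitrarily large however small $\nu$ is. For alternating direction methods, the classical theory of parameter cycles assumes commutativity [5], and Pearcy's noncommutative theorem [12] concerns sufficiently long monotone cycles.

The closest results come from time stepping. When $T\succ0$, the error recursion of (3) is the implicit-explicit (IMEX) Euler scheme with time steps $\alpha_k$ (Remark 3). Constant-step IMEX schemes have been analyzed without commutativity by Akrivis, Crouzeix and Makridakis [1] and by Rosales et al. [13]. Variable-step schemes and their zero-stability are studied in [14]. The usual energy estimate extends to variable steps under a bound on the ratios of consecutive steps. We do not use that estimate. Instead we write each step as an average of partial updates, in the spirit of chaotic relaxation [6], and exploit the fact that the updated subspaces are nested.

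Section 2 proves the convergence theorem and its counterpart for the IMEX Euler scheme. Section 3 contains the two divergence results for LPMHSS, and Section 4 compares LPMHSS with PMHSS. Examples are given in Section 5 and conclusions in Section 6.

## 2 Convergence analysis of the nonstationary LPMHSS iteration method

The error $e^{(k)}=x^{(k)}-A^{-1}b$ of Algorithm 2 satisfies $e^{(k+1)}=M(V;\alpha_k)e^{(k)}$, where

$$M(V;\alpha)=(\alpha V+T)^{-1}(I-i\alpha VW^{-1})T. \tag{6}$$

Put $\widetilde W=V^{-1/2}WV^{-1/2}$, $\widetilde T=V^{-1/2}TV^{-1/2}$ and

$$K=\widetilde T^{1/2}\widetilde W^{-1}\widetilde T^{1/2},\qquad z^{(k)}=\widetilde T^{1/2}V^{1/2}e^{(k)}.$$

Then $\|z^{(k)}\|=\|e^{(k)}\|_T$. Since $K$ has the eigenvalues of $W^{-1}T$, the condition $T\preceq\nu W$ is equivalent to $0\preceq K\preceq\nu I$. For a given square matrix $G$, define

$$S(D)=I-D+DG.$$

With $G=-iK$, formula (6) gives

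$$z^{(k+1)}=(\alpha_kI+\widetilde T)^{-1}(\widetilde T-i\alpha_kK)z^{(k)}=S(D_k)z^{(k)},\qquad D_k=\alpha_k(\alpha_kI+\widetilde T)^{-1}. \tag{7}$$

*Remark 1* The stationary case follows from a numerical range argument of the kind used in [13]. By (7), a nonzero eigenvalue of $M(V;\alpha)$ has the form

$$\frac{z^*\widetilde Tz-i\alpha z^*Kz}{z^*\widetilde Tz+\alpha}$$

with a unit vector $z$ in the range of $\widetilde T$. Its modulus is less than one if $T\preceq W$. Conversely, $M(V;\alpha)\to-iW^{-1}T$ as $\alpha\to\infty$, so $T\preceq W$ is necessary for convergence for all $\alpha$.

For $0<\nu\le1/\sqrt3$ define

$$\chi(\nu)=\Big(\frac{1+\sqrt{1+\nu^2}}2\Big)^{1/2},\qquad C(\nu)=\frac{2\chi(\nu)}{1+\nu+\sqrt{(1+\nu)^2-4\nu\chi(\nu)^2}}. \tag{8}$$

The last radicand equals $\sqrt{1+\nu^2}\,(\sqrt{1+\nu^2}-2\nu)$, which is nonnegative in this range. The number $C=C(\nu)$ is the smaller root of

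$$(1+\nu)C=\chi\,(1+\nu C^2) \tag{9}$$

with $\chi=\chi(\nu)$. The two roots have product $1/\nu$. Hence $\nu C(\nu)\le\sqrt\nu<1$ and $C(1/\sqrt3)=3^{1/4}$.

**Theorem 1** *Let $W\succ0$, $V\succ0$ and $0\ne T\succeq0$ be real symmetric, and let $T\preceq\nu W$ with $0<\nu\le1/\sqrt3$. Then, for all positive $\alpha_0,\alpha_1,\ldots$, the errors of Algorithm 2 satisfy*

$$\|e^{(m)}\|_T\le C(\nu)\prod_{k=0}^{m-1}\frac{\mu_{\max}+\nu C(\nu)\,\alpha_k}{\mu_{\max}+\alpha_k}\;\|e^{(0)}\|_T. \tag{10}$$

*Moreover,*

*(i) $\|e^{(m)}\|_T\le3^{1/4}\|e^{(l)}\|_T$ whenever $m\ge l$;*

*(ii) the iterates converge to $A^{-1}b$ for every initial guess if and only if $\sum_k\alpha_k=\infty$.*

The proof uses two lemmas. A family of orthogonal projections is called *nested* if it is totally ordered by $\preceq$. For an orthogonal projection $Q$, the matrix $S(Q)$ replaces the component $Qz$ of a vector $z$ by $QGz$ and leaves the other component unchanged.

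**Lemma 1** *Let $0<\nu<1$, $\chi\ge1$ and $C>0$ satisfy (9), and put $\gamma=\sqrt{\chi^2-1}$. Let $\mathcal Q$ be a nested family, and suppose that*

$$\|G\|\le\nu,\qquad\|(I-QGQ)^{-1}QG(I-Q)\|\le\gamma\quad\text{for all }Q\in\mathcal Q. \tag{11}$$

*Then every finite product of matrices $S(Q)$ with $Q\in\mathcal Q$, in any order and with any repetitions, has norm at most $C$.*

*Proof* Put $a=\nu C^2$ and

$$\Delta=\begin{pmatrix}a&(1+a)\gamma\\0&1\end{pmatrix}.$$

The singular values of $\Delta$ have product $a=\nu C^2$. By (9), the square of their sum is

$$a^2+(1+a)^2\gamma^2+1+2a=(1+a)^2\chi^2=(1+\nu)^2C^2.$$

They are therefore $C$ and $\nu C$. In particular, $C=\|\Delta\|\ge1$.

We use induction on the number of factors, simultaneously for all dimensions and all pairs $(G,\mathcal Q)$ satisfying (11). The empty product has norm $1\le C$. Let $\Pi$ be a nonempty product and let $Q$ be the largest projection occurring in it. We may assume $Q\neq0$. Partition all matrices according to $\operatorname{ran}Q\oplus\ker Q$, and put $J=(I-G_{11})^{-1}G_{12}$, so that $\|J\|\le\gamma$.

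Regard each $Q'\preceq Q$ as a projection on $\operatorname{ran}Q$, and write $\widehat S(Q')=I-Q'+Q'G_{11}$. Since $Q'G_{12}=Q'(I-G_{11})J$, we have

$$S(Q')=\begin{pmatrix}\widehat S(Q')&(I-\widehat S(Q'))J\\0&I\end{pmatrix},\qquad\text{and hence}\qquad\Pi=\begin{pmatrix}\widehat\Pi&(I-\widehat\Pi)J\\0&I\end{pmatrix}, \tag{12}$$

where $\widehat\Pi$ is the corresponding product of the matrices $\widehat S(Q')$.

The matrix $G_{11}$ satisfies (11) for the family $\{Q'\in\mathcal Q:Q'\preceq Q\}$. Indeed, $\|G_{11}\|\le\nu$, and the second matrix in (11) is only being restricted to $\operatorname{ran}Q$. One factor of $\widehat\Pi$ is $\widehat S(Q)=G_{11}$. Thus $\widehat\Pi=\widehat\Pi_2G_{11}\widehat\Pi_1$, where $\widehat\Pi_1$ and $\widehat\Pi_2$ have fewer factors than $\Pi$. The induction hypothesis gives $\|\widehat\Pi\|\le\nu C^2=a$.

The norms of the blocks of $\Pi$ in (12) are now bounded by the entries of $\Delta$. Therefore $\|\Pi\|\le\|\Delta\|=C$. This includes the case $Q=I$, in which only the first block is present. □

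**Lemma 2** *Let $\nu,\chi,C$ be as in Lemma 1, and let $G$ satisfy (11) for all orthogonal projections $Q$. Let $H\succeq0$ have largest eigenvalue $\mu$, and let $D_k=\alpha_k(\alpha_kI+H)^{-1}$ with $\alpha_k>0$. Then*

$$\|S(D_{m-1})\cdots S(D_0)\|\le C\prod_{k=0}^{m-1}\frac{\mu+\nu C\alpha_k}{\mu+\alpha_k}.$$

*Proof* Let $\mu_1<\cdots<\mu_N=\mu$ be the distinct eigenvalues of $H$, and let $Q_j$ be the spectral projection for $\mu_1,\ldots,\mu_j$. Then $0=Q_0\preceq Q_1\preceq\cdots\preceq Q_N=I$. Put

$$d_{k,0}=1,\qquad d_{k,j}=\frac{\alpha_k}{\alpha_k+\mu_j}\quad(1\le j\le N),\qquad d_{k,N+1}=0.$$

The numbers $p_{k,j}=d_{k,j}-d_{k,j+1}$, $0\le j\le N$, are nonnegative and have sum one, and $D_k=\sum_jp_{k,j}Q_j$. Since $S$ is affine,

$$S(D_k)=\sum_{j=0}^Np_{k,j}S(Q_j).$$

Expand the product of these sums. A term in which $S(Q_N)=G$ occurs $r$ times is cut by these occurrences into $r+1$ products, each of norm at most $C$ by Lemma 1. So the term has norm at most $C(\nu C)^r$. Summing with the weights gives the bound $C\prod_k(1-p_{k,N}+\nu Cp_{k,N})$, and $p_{k,N}=\alpha_k/(\alpha_k+\mu)$. □

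*Proof of Theorem 1* We verify (11) for $G=-iK$, $\chi=\chi(\nu)$ and any orthogonal projection $Q$. Clearly $\|G\|\le\nu$. Partition $K$ according to $\operatorname{ran}Q\oplus\ker Q$. The leading block of the inequality $K^2\preceq\nu K$ gives $K_{12}K_{12}^*\preceq\nu K_{11}-K_{11}^2$. Hence

$$\|(I+iK_{11})^{-1}K_{12}\|^2\le\max_{0\le t\le\nu}\frac{t(\nu-t)}{1+t^2}\le\gamma^2.$$

The last inequality holds because $2\gamma\chi=\nu$, so that

$$\gamma^2(1+t^2)-t(\nu-t)=(\chi t-\gamma)^2. \tag{13}$$

Now (10) follows from (7) and Lemma 2 with $H=\widetilde T$. Applying (10) from step $l$ on, with $\nu=1/\sqrt3$, gives (i).

If $\sum_k\alpha_k=\infty$, then $\sum_k\alpha_k/(\mu_{\max}+\alpha_k)=\infty$, and (10) gives $z^{(k)}\to0$. By (6),

$$V^{1/2}e^{(k+1)}=\Big((\alpha_kI+\widetilde T)^{-1}\widetilde T^{1/2}-iD_k\widetilde W^{-1}\widetilde T^{1/2}\Big)z^{(k)}.$$

The matrix on the right is bounded uniformly in $\alpha_k>0$, even if $T$ is singular. Thus $e^{(k)}\to0$.

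Finally, let $\sum_k\alpha_k<\infty$. The range of $\widetilde T$ contains $z^{(0)}$ and is invariant under $\widetilde T$ and $K$. On this range $\widetilde T-i\alpha_kK$ has a positive definite Hermitian part, so $S(D_k)$ is invertible there. Also $S(D_k)=I+O(\alpha_k)$ on this range. The infinite product of these restrictions therefore converges to an invertible operator, and $z^{(k)}\not\to0$ whenever $Te^{(0)}\ne0$. This proves (ii). □

*Remark 2* Since (10) holds for every sequence, $\alpha_k$ may be computed from the previous iterates by any rule. Every factor in the product is less than one, so inserting steps with badly chosen parameters never worsens the bound.

**Corollary 1** *Let $\mathcal A$ be Hermitian positive definite with smallest eigenvalue $\lambda$, and let $\mathcal B$ be any complex matrix with*

$$\|\mathcal A^{-1/2}\mathcal B\mathcal A^{-1/2}\|\le\sqrt2-1.$$

*For arbitrary time steps $\tau_k>0$, the IMEX Euler scheme*

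$$(I+\tau_k\mathcal A)y^{(k+1)}=(I-\tau_k\mathcal B)y^{(k)} \tag{14}$$

*for $y'+\mathcal Ay+\mathcal By=0$ satisfies, with $q=(\sqrt2-1)^{1/2}$,*

$$\|y^{(m)}\|_{\mathcal A}\le\frac1q\prod_{k=0}^{m-1}\frac{1+q\lambda\tau_k}{1+\lambda\tau_k}\;\|y^{(0)}\|_{\mathcal A}.$$

*Proof* Put $G=-\mathcal A^{-1/2}\mathcal B\mathcal A^{-1/2}$, $H=\mathcal A^{-1}$ and $\nu=\sqrt2-1$. In the variable $\mathcal A^{1/2}y$, step (14) is multiplication by $S(\tau_k(\tau_kI+H)^{-1})$.

For any orthogonal partition, $J=(I-G_{11})^{-1}G_{12}$ satisfies $J=G_{11}J+G_{12}$. Hence $\|Ju\|^2\le\nu^2(\|Ju\|^2+\|u\|^2)$ for all $u$. So (11) holds with $\chi^2=1/(1-\nu^2)=1/(2\nu)$. Equation (9) is then satisfied by $C=\nu^{-1/2}=1/q$, and Lemma 2 applies. □

*Remark 3* If $T\succ0$, then (7) is (14) with $\mathcal A=\widetilde T^{-1}$, $\mathcal B=i\widetilde W^{-1}$, $\tau_k=\alpha_k$ and $y^{(k)}=\widetilde T^{1/2}z^{(k)}$. For $\|\mathcal A^{-1/2}\mathcal B\mathcal A^{-1/2}\|\le\nu$, the standard energy argument, which tests (14) with $y^{(k+1)}$, gives

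$$\|y^{(k+1)}\|^2+\tau_k\|y^{(k+1)}\|_{\mathcal A}^2\le\|y^{(k)}\|^2+\nu^2\tau_k\|y^{(k)}\|_{\mathcal A}^2.$$

These inequalities chain together when $\tau_k/\tau_{k-1}\le\nu^{-2}$. Corollary 1 needs no such restriction. Theorem 2 below shows that stability on arbitrary grids fails for some $\nu<1$, even with skew-Hermitian $\mathcal B$.

## 3 Limits of the convergence condition

We construct divergent products with complex Hermitian matrices and exact projections. The next lemma converts them into LPMHSS iterations. Throughout this section $G=-iK$.

**Lemma 3** *Let $K$ be complex Hermitian with $0\preceq K\preceq\nu I$, where $\nu>0$. Let $Q_1,\ldots,Q_p$ be orthogonal projections with $\rho(S(Q_p)\cdots S(Q_1))>1$. Then there are real symmetric matrices with $0\prec T\prec\nu W$ and $V_j\succ0$, and numbers $\alpha_j>0$, such that*

$$\rho\big(M(V_p;\alpha_p)\cdots M(V_1;\alpha_1)\big)>1.$$

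*Moreover,*

*(i) if $Q_1\preceq\cdots\preceq Q_p$, one can take all $V_j=I$, with $\alpha_1<\cdots<\alpha_p$ in geometric progression;*

*(ii) if the $Q_j$ lie in the union of two nested families, the $V_j$ need take only two values.*

*Proof* Replace each $Y\in\{K,Q_1,\ldots,Q_p\}$ by the real symmetric matrix

$$\begin{pmatrix}\operatorname{Re}Y&-\operatorname{Im}Y\\\operatorname{Im}Y&\operatorname{Re}Y\end{pmatrix},$$

where real and imaginary parts are taken entrywise. A single unitary similarity takes all these matrices to $Y\oplus\overline Y$, so the hypotheses and the order relations are preserved. By continuity of the spectral radius, we may then perturb $K$ so that $0\prec K\prec\nu I$.

Take $T=I$ and $W=K^{-1}$. By (6),

$$M(V;\alpha)=S\big(\alpha V(I+\alpha V)^{-1}\big).$$

Given real orthogonal projections $0=P_0\preceq P_1\preceq\cdots\preceq P_{N+1}=I$, put

$$V=\sum_{l=1}^{N+1}s^{-2l}(P_l-P_{l-1}).$$

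For $\alpha=s^{2j+1}$ we have $\alpha V(I+\alpha V)^{-1}\to P_j$ as $s\to\infty$. Split the $Q_j$ into nested families, use one such $V$ for each family, and take $s$ large. This proves the main assertion and (ii). In case (i) there is a single $V$, and $\alpha_j=s^{2j+1}$. Passing from $(W,T,V)$ to $(\widetilde W,\widetilde T,I)$ changes the iteration matrices only by a common similarity. □

**Theorem 2** *There are real symmetric matrices with $0\prec T\prec W$ and a finite geometric progression $0<\alpha_1<\cdots<\alpha_p$ such that*

$$\rho\big(M(I;\alpha_p)\cdots M(I;\alpha_1)\big)>1.$$

*For this system, LPMHSS with $V=I$ converges for every fixed parameter, but diverges for some initial guess when $\alpha_1,\ldots,\alpha_p$ are used cyclically. In particular, $\nu_\star<1$.*

*Proof* Call a list $0\preceq E_1\preceq\cdots\preceq E_p\preceq I$ of Hermitian $4\times4$ matrices a *chain*, and associate with it the matrices

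$$F_0=I,\qquad F_j=I-E_j-iE_jF_{j-1}. \tag{15}$$

*Step 1: reduction to chains.* Let $Z$ have four orthonormal rows, and let $K=Z^*Z$, so that $0\preceq K\preceq I$. Given orthogonal projections $Q_1\preceq\cdots\preceq Q_p=I$, put $E_j=ZQ_jZ^*$ and $Y_j=S(Q_j)\cdots S(Q_1)Z^*$. Using $(I-Q_{j+1})Q_j=0$, we find by induction that

$$Y_j=(I-Q_j)Z^*-iQ_jZ^*F_{j-1},\qquad ZY_j=F_j.$$

Since $Q_p=I$ and $F_p=-iF_{p-1}$, this gives

$$S(Q_p)\cdots S(Q_1)Z^*=Z^*F_p. \tag{16}$$

Every chain ending with $E_p=I$ arises in this way, by Naimark's dilation: take

$$Z=\big(E_1^{1/2},\,(E_2-E_1)^{1/2},\,\ldots,\,(E_p-E_{p-1})^{1/2}\big)$$

and let $Q_j$ project onto the first $j$ blocks. By (16) and Lemma 3(i), it suffices to find a chain with $E_p=I$ and $\rho(F_p)>1$.

*Step 2: a chain that increases the norm.* Let $K=I-\frac15\mathbf 1\mathbf 1^{\mathsf T}$ on $\mathbb C^5$, where $\mathbf 1$ is the vector of ones. Then $K=Z^*Z$ with $Z$ as above. Let $Q_j$ project onto the first $j$ coordinates. The matrix $S(Q_j)$ subtracts the mean of all five coordinates from each of the first $j$, and then multiplies these $j$ coordinates by $-i$. Table 1 lists an orbit $z_j=S(Q_j)z_{j-1}$.

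**Table 1** Five nested updates that increase the norm

| $j$ | $z_j^{\mathsf T}$ | mean |
|---|---|---|
| 0 | $(-5+5i,\ -8-8i,\ 8-6i,\ 6+3i,\ -1+6i)$ | $0$ |
| 1 | $(5+5i,\ -8-8i,\ 8-6i,\ 6+3i,\ -1+6i)$ | $2$ |
| 2 | $(5-3i,\ -8+10i,\ 8-6i,\ 6+3i,\ -1+6i)$ | $2+2i$ |
| 3 | $(-5-3i,\ 8+10i,\ -8-6i,\ 6+3i,\ -1+6i)$ | $2i$ |
| 4 | $(-5+5i,\ 8-8i,\ -8+8i,\ 1-6i,\ -1+6i)$ | $-1+i$ |
| 5 | $(4+4i,\ -9-9i,\ 7+7i,\ -7-2i,\ 5)$ | $0$ |

Here $z_0\in\operatorname{ran}Z^*$, $\|z_0\|^2=360$ and $\|z_5\|^2=370$. By (16), $\|F_4\|=\|F_5\|>1$. Now discard $E_5$ and multiply $E_1,\ldots,E_4$ by a number slightly less than one. This yields a chain with $E_4\prec I$ and $\phi:=\|F_4\|>1$.

*Step 3: appending a projection.* Consider a chain ending with $E_r\prec I$, and a unit vector $v$. For small $\varepsilon>0$ the matrix

$$E=I-\varepsilon^2vv^*-\varepsilon(I-vv^*)$$

satisfies $E_r\preceq E\prec I$. Append $4l$ copies of $E$, where $l=\lceil\varepsilon^{-3/2}\rceil$. By (15),

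$$F_{r+4l}=E^{4l}F_r+(I-E^{4l})(I+iE)^{-1}(I-E).$$

The second term has norm at most $\varepsilon$, and $E^{4l}\to vv^*$ as $\varepsilon\to0$. So the chain has extensions that still end strictly below $I$ and whose last matrix $F$ is arbitrarily close to $vv^*F_r$.

*Step 4: closing the cycle.* Choose unit vectors $v_0$ and $v_L$ with $F_4v_L=\phi v_0$. Join them by equally spaced points $v_1,\ldots,v_{L-1}$ on a shortest arc of the unit sphere of $\mathbb C^4=\mathbb R^8$. Then $|v_j^*v_{j-1}|\ge\cos(\pi/L)$. The vector $v_L$ is an eigenvector of

$$(v_Lv_L^*)\cdots(v_1v_1^*)F_4,$$

and the eigenvalue has modulus at least $\phi\cos^L(\pi/L)$. This exceeds one for large $L$. Fix such an $L$ and apply Step 3 with $v_1,\ldots,v_L$ in turn. By continuity we obtain a chain whose last matrix $F$ has spectral radius greater than one. Appending $I$ multiplies $F$ by $-i$ and gives the chain required in Step 1.

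Convergence for each fixed parameter follows from Remark 1. Finally, $\nu_\star\le\rho(W^{-1}T)<1$. □

The next theorem shows that the assumption of a fixed $V$ cannot be dropped from Theorem 1, however dominant the real part is.

**Theorem 3** *For every $\nu>0$ there are real symmetric matrices $W,T,V',V''\succ0$ with $T\prec\nu W$, and finitely many $V_j\in\{V',V''\}$ and $\alpha_j>0$, such that*

$$\rho\big(M(V_p;\alpha_p)\cdots M(V_1;\alpha_1)\big)>1.$$

*Proof* We may assume $\nu<1$. Choose $N$ with $2\pi/N<\arctan\nu$. On $\mathbb C^2\oplus\mathbb C^N$ let

$$K=\operatorname{diag}(0,\nu)\oplus0,\qquad B=I+iK=B_0\oplus I,\qquad B_0=\operatorname{diag}(1,1+i\nu).$$

Let $Q$ be an orthogonal projection with kernel $\mathcal S$. By (12) and $\|G_{11}\|<1$, the powers $S(Q)^m$ converge. Their limit maps $z$ to the unique $z'$ with $z-z'\in\operatorname{ran}Q$ and $QBz'=0$. Hence $BS(Q)^mB^{-1}$ tends to the map $r\mapsto r'$ defined by

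$$r'\in\mathcal S,\qquad B^{-1}(r-r')\perp\mathcal S. \tag{17}$$

By continuity and Lemma 3(ii), it suffices to find a product of maps (17), with subspaces from two nested families, whose spectral radius exceeds one.

Put $\zeta=e^{2\pi i/N}$, $v_j=(1,-\zeta^{-j})^{\mathsf T}$ and $w_j=(1,\zeta^{-j})^{\mathsf T}$, so that $v_j\perp w_j$. The first family consists of $\mathcal S_0=\mathbb C^2\oplus0$ alone. The second is $\mathcal S_1\subset\cdots\subset\mathcal S_N$, where $\varepsilon>0$ and

$$\mathcal S_j=\{(x,\xi):\ \xi_l=\varepsilon^lv_l^*x\ \text{ for }j\le l\le N\}.$$

Let $R_j$ be the map (17) for $\mathcal S_j$. Then $R_0(x,\xi)=(x,0)$. For $j\ge1$ write $R_j(x,0)=(x',\xi')$. Testing (17) with the vectors of $\mathcal S_j$ whose free coordinates $\xi_1,\ldots,\xi_{j-1}$ vanish gives

$$B_0^{-1}(x-x')=H_jx',\qquad H_j=\sum_{l=j}^N\varepsilon^{2l}v_lv_l^*.$$

So $R_0R_j$ leaves $\mathcal S_0$ invariant and acts on it as $(I+B_0H_j)^{-1}$. For $t>0$ and $m_j=\lceil t\varepsilon^{-2j}\rceil$,

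$$(I+B_0H_j)^{-m_j}\to\exp(-tB_0v_jv_j^*)\qquad(\varepsilon\to0).$$

The matrix $B_0v_jv_j^*$ has eigenvalues $0$ and $2+i\nu$, with eigenvectors $w_j$ and $B_0v_j$. As $t\to\infty$, the exponential therefore tends to the projection

$$P_j=\frac{w_jw_j^*B_0^{-1}}{w_j^*B_0^{-1}w_j}.$$

With $c=(1+i\nu)^{-1}$ we have $P_jw_{j-1}=\frac{1+c\zeta}{1+c}\,w_j$. Since $\arg c=-\arctan\nu$, the choice of $N$ gives $|1+c\zeta|>|1+c|$. As $w_N=w_0$, it follows that $\rho(P_N\cdots P_1)>1$. Choosing first $t$ large and then $\varepsilon$ small, we obtain

$$\rho\big((R_0R_N)^{m_N}\cdots(R_0R_1)^{m_1}\big)>1.\qquad\square$$

*Remark 4* Two devices in these proofs are borrowed from the theory of products of orthogonal projections, see [8]. One is to turn a vector with little loss by many projections. The other is to simulate projections by high powers on separated scales. The gain along the loop $w_0,\ldots,w_N$ is a discrete form of the complex geometric phase of [7].

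## 4 Comparison of the nonstationary LPMHSS and PMHSS methods

The iteration matrix of Algorithm 1 is

$$\begin{aligned}L(V;\alpha)&=(\alpha V+T)^{-1}(\alpha V+iW)(\alpha V+W)^{-1}(\alpha V-iT)\\&=I-(1-i)(\alpha V+T)^{-1}\alpha V(\alpha V+W)^{-1}A.\end{aligned} \tag{18}$$

By [3], $\rho(L(V;\alpha))<1$ for all real symmetric $W\succ0$, $T\succeq0$, $V\succ0$ and all $\alpha>0$. With a fixed parameter, PMHSS is thus the more robust of the two methods. With varying parameters and a dominant real part, the order is reversed.

**Theorem 4** *Let $\nu>0$ be arbitrary.*

*(i) There is a system (1) of order two, with $V=I$ and $\mu_{\max}=\nu\lambda_{\min}$, and there are $\alpha,\beta>0$, such that $\rho(L(I;\beta)L(I;\alpha))>1$.*

*(ii) Over systems (1) of order three with $T\preceq\nu W$, real symmetric $V\succ0$ and $\alpha,\beta>0$, the spectral radius $\rho(L(V;\beta)L(V;\alpha))$ is unbounded.*

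*Proof* (i) For $s>1$ take

$$P=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad W=I-P+s^2P,\qquad T=\operatorname{diag}(\nu,0),\qquad\alpha=\frac1s,\quad\beta=s.$$

Then $\lambda_{\min}=1$ and $\mu_{\max}=\nu$. As $s\to\infty$,

$$\alpha(\alpha I+T)^{-1}\to\operatorname{diag}(0,1),\qquad(\alpha I+W)^{-1}A\to I+i(I-P)T,$$

while $\beta(\beta I+T)^{-1}\to I$ and $(\beta I+W)^{-1}A\to P$. By (18),

$$L(I;\beta)L(I;\alpha)\to\frac12\begin{pmatrix}1+i&-1+i\\-1+i&1+i\end{pmatrix}\begin{pmatrix}1&0\\(1+i)\nu/2&i\end{pmatrix}.$$

The limit has determinant $-1$ and trace $i-\nu/2$. If its spectral radius were at most one, its eigenvalues would be $\lambda$ and $-\bar\lambda$ with $|\lambda|=1$, and its trace would be purely imaginary. So its spectral radius exceeds one, and (i) holds for large $s$.

(ii) For $N\ge1$ let

$$u=(1,1,1)^{\mathsf T},\qquad v=(1+1/N,1,0)^{\mathsf T},\qquad w=(N,-N-1,1)^{\mathsf T}.$$

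Take $W=I$ and $T=\tau(uu^{\mathsf T}+vv^{\mathsf T})$ with $\tau=\nu/8$. Then $T\preceq\nu W$, $T_{31}=\tau$, and $w$ spans $\ker T$. Let $e_1,e_2,e_3$ be the coordinate vectors. The matrix $T+e_3e_3^{\mathsf T}$ is invertible and maps $w$ to $e_3$.

Put $V=\operatorname{diag}(1,s,s^2)$, $\alpha=1$ and $\beta=s^{-2}$. As $s\to\infty$, (18) gives

$$L(V;\alpha)\to I-\frac{1-i}{2(1+T_{11})}\,e_1e_1^{\mathsf T}A,\qquad L(V;\beta)\to I-\frac{1-i}2\,we_3^{\mathsf T}A.$$

Since $Aw=w$ and $e_3^{\mathsf T}Ae_1=i\tau$, the product of the limits has trace

$$3-\frac{1-i}2\Big(1+\frac{1+iT_{11}}{1+T_{11}}\Big)+\frac{\tau N}{2(1+T_{11})}.$$

As $0\le T_{11}\le\nu$, the trace is unbounded in $N$, and so is the spectral radius. □

*Remark 5* It is classical that alternating direction methods for noncommuting matrices can lose convergence under parameter cycles; see [5, 12]. Theorem 4 shows that for PMHSS no degree of dominance prevents this. If $\nu\le1/\sqrt3$, LPMHSS converges on the same systems with the same $V$ and the same two parameters. Removing the first shift is what makes the step (7) affine in a single monotone function of $\widetilde T$, and Lemma 2 depends on that form.

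## 5 Examples

Both examples are analytical, and the numbers in them are evaluations of (8) and (10).

*Example 1* Consider a medium with a spatially varying loss factor,

$$-\nabla\cdot\big((1+i\eta(x))\nabla u\big)=f,\qquad\tfrac1{10}\le\eta(x)\le\tfrac12,$$

on the unit square with homogeneous Dirichlet conditions. Use linear finite elements on the uniform right-triangular mesh of width $h$, and take $V=I$. Then $W$ is the five-point matrix with diagonal entries $4$, and $\frac1{10}W\preceq T\preceq\frac12W$. In general $W$ and $T$ do not commute. We have

$$\lambda_{\min}=8\sin^2(\pi h/2),\qquad\tfrac45\cos^2(\pi h/2)\le\mu_{\max}\le4.$$

On fine meshes, the bound (4) is therefore below one only for $\alpha=O(h^4)$.

Theorem 1 applies with $\nu=1/2$, for which $C(\nu)<1.105$. It gives

$$\|e^{(m)}\|_T\le1.105\cdot0.777^{\,r}\,\|e^{(0)}\|_T,$$

where $r$ is the number of indices $k<m$ with $\alpha_k\ge4$. Any 56 such steps reduce this norm of the error by a factor of at least $10^6$. This holds for every $h$, whatever other steps are taken between them.

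*Example 2* The constant $C(\nu)$ in front of the product in (10) cannot be replaced by a number smaller than $\chi=\chi(\nu)$. Let $\gamma=\sqrt{\chi^2-1}$ and $Q=\operatorname{diag}(1,0)$. Let $K=\nu vv^{\mathsf T}$, where $v\in\mathbb R^2$ is a unit vector with $\nu v_1^2=\gamma/\chi$. By (12) and (13),

$$S(Q)^m\to\begin{pmatrix}0&J\\0&1\end{pmatrix},\qquad|J|=\gamma,$$

and the limit has norm $\chi$. The construction in the proof of Lemma 3 approximates each $S(Q)^m$ by a power of an LPMHSS iteration matrix with $T=I\prec\nu W$. This proves the claim.

Both $\chi(\nu)$ and $C(\nu)$ equal $1+\nu^2/8+O(\nu^3)$, so the constant is sharp to second order as $\nu\to0$. Table 2 gives some values.

**Table 2** Lower and upper bounds for the worst-case error amplification

| $\nu$ | $0.1$ | $0.25$ | $0.5$ | $1/\sqrt3$ |
|---|---|---|---|---|
| $\chi(\nu)$ | 1.0012 | 1.0077 | 1.0291 | 1.0380 |
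| $C(\nu)$ | 1.0015 | 1.0129 | 1.1046 | 1.3161 |

## 6 Conclusions

If $T\preceq W/\sqrt3$ and $V$ is fixed, the parameter of the LPMHSS iteration may be changed at will. The iteration converges whenever the parameters have a divergent sum, and the $T$-seminorm of the error is never amplified by more than $3^{1/4}$. The stationary condition $T\preceq W$ does not suffice for convergence with varying parameters, even for a geometric cycle. No condition of the form $T\preceq\nu W$ suffices for PMHSS, or for LPMHSS with two matrices $V$. The exact threshold $\nu_\star\in[1/\sqrt3,1)$ remains undetermined, and we do not claim that $1/\sqrt3$, or $\sqrt2-1$ in Corollary 1, is optimal.
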